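# Ultra-high-dimensional regression with unknown variance: the exact blow-up of the risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse linear regression, no estimator adapts to both the sparsity $k$ and the noise variance once $k\log(p/k)$ is large compared with $n$. We determine the price of this adaptation for worst-case designs. For all $k\le n/2$ and $n\le p\le e^n$, it is of order $n[(p/k)^{2k/(n-k)}-1]$. We also find the exact constant when $k+\log p=o(n)$ and $k\log(p/k)/n\to\infty$. No condition such as $k\le p^{1/3}$ or $k\le\sqrt p$ is needed. We obtain the matching result for variance estimation, and an oracle inequality of LinSelect type for collections of unbounded complexity.

## 1. Introduction

We observe
$$Y=\mathbf X\beta_0+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),$$
where the $n\times p$ design $\mathbf X$ is fixed and both $\beta_0$ and $\sigma$ are unknown. The prediction risk is $\mathcal R[\widehat\beta;\beta_0]=\mathbb E\|\mathbf X(\widehat\beta-\beta_0)\|^2$. We write $\mathbf B[k,p]$ for the set of vectors with at most $k$ non-zero coordinates.

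### 1.1. Statistical objective

Least squares has risk at most $n\sigma^2$ everywhere. An estimator that exploits sparsity should at least do better at $\beta_0=0$. For $\tau\in(0,1)$, the cost of this requirement is
$$\mathbf A_\tau[k,n,p]=\sup_{\mathbf X}\ \inf_{\widehat\beta}\ \sup_{\beta_0\in\mathbf B[k,p],\ \sigma>0}\frac{\mathcal R[\widehat\beta;\beta_0]}{\sigma^2},$$
where the infimum runs over estimators that do not use $\sigma$ and satisfy $\mathcal R[\widehat\beta;0]\le\tau^2n\sigma^2$ for all $\sigma>0$. We show that it is governed by
$$V_k=\left(\frac pk\right)^{2k/(n-k)}.$$

### 1.2. Earlier approaches

Giraud, Huet and Verzelen [10] describe the unknown-variance problem through a negative result and a positive one.

1. **Impossibility of adaptation.** Their Proposition 2.2, due to Verzelen [16], bounds $\mathbf A_\tau$, for a small numerical $\tau$, between two expressions of the form
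$$C\,k\log(p/k)\exp\Big[C'\frac kn\log(p/k)\Big].$$
The two exponents $C'$ are unspecified, so the bounds may differ by a power of the blow-up. The lower bound requires $k\le p^{1/3}$.

2. **The LinSelect oracle inequality.** Their Proposition C.1, which builds on [1, 2], underlies their bounds for the Lasso and the group-Lasso. It has an unspecified leading constant $C>1$ and is restricted to models of complexity $\Delta(S)\le 2n/3$.

On the negative side, the closest later work is that of Reeves, Xu and Zadik [13]. Their detection threshold for Gaussian designs yields a lower bound with exponent $C'$ arbitrarily close to 2, when $k\le p^{1/2-\gamma}$ and $k\log(p/k)/n$ is large. On the positive side, Giraud [9] and Bellec [3] obtain leading constants close or equal to one. Both rely on a preliminary estimator of the variance.

### 1.3. Why are Gaussian designs not enough?

The lower bounds of [13, 16] draw a standard Gaussian design and an independent sparse vector. This method cannot reach $k\gg\sqrt p$. In that case $p\ll n^2$, and Dicker's moment estimators [7] separate a strong signal from pure noise; see also [13, Appendix C]. One might therefore expect the blow-up to disappear for such $k$.

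We prove that it persists, even when $k$, $n$ and $p$ are proportional. Our designs are built from the integer lattice and a sparse integer matrix.

### 1.4. Organization of the paper

Section 2 states the minimax results. Section 3 describes the procedure that attains them. Section 4 lists what is not settled here. The proofs are in the appendices.

Throughout, $c$ and $C$ are positive numerical constants that may change between occurrences, and subscripts indicate any dependence on a parameter. The norm $\|\cdot\|$ is Euclidean, $\Pi_S$ is the orthogonal projector onto $S$, and $\mathrm{TV}$ is the total variation distance. We assume $n\ge8$.

## 2. Theoretical limits

### 2.1. Adaptation to the sparsity and to the variance

Set $\epsilon_k=\frac kn\log\frac{en}k+n^{-1/2}$. Our main result is the following.

**Proposition 2.1 (The price of simultaneous adaptation).** *Fix $\tau\in(0,1)$, and let $n\le p\le e^n$ and $1\le k\le n/2$.*

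1. *For all $n\ge C_\tau$,*
$$c_\tau\,n(V_k-1)\ \le\ \mathbf A_\tau[k,n,p]\ \le\ C\,n(V_k-1).$$

2. *Along any sequence with $k+\log p=o(n)$ and $k\log(p/k)/n\to\infty$,*
$$\mathbf A_\tau[k,n,p]=(1+o(1))\,(1-\tau)^2\,n\left(\frac pk\right)^{2k/(n-k)}.$$

3. *For every design there is an explicit estimator $\widetilde\beta$, depending on neither $k$ nor $\sigma$, such that $\mathcal R[\widetilde\beta;0]\le C\sigma^2$ and, for all $1\le k\le n/2$ and $\beta_0\in\mathbf B[k,p]$,*
$$\mathcal R[\widetilde\beta;\beta_0]\le n\sigma^2\min\Big\{C(V_k-1),\ \big(1+e^{C\epsilon_k}\sqrt{V_k}\big)^2\Big\}.$$

This sharpens [10, Prop. 2.2] in three ways.

**The bounds match.** The correct exponent is $C'=2n/(n-k)$. It varies between 2 and 4, so no numerical constant could have closed the gap.

**The condition $k\le p^{1/3}$ is removed.** For example, with $k=n/4$ and $p=n^2$ the price is of order $n^{5/3}$. With $k=n/2$ and $p=Qn$ it is of order $Q^2n$, uniformly in $Q$ and $n$.

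**The threshold at the origin is exactly $n\sigma^2$.** Any fixed proportional gain at $\beta_0=0$ over the benchmark $n\sigma^2$ triggers the full blow-up. The trade-off is given by the factor $(1-\tau)^2$.

### 2.2. Sparse signals that mimic noise

All our lower bounds come from one construction.

**Proposition 2.2.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $1\le k\le n/2$, $p\ge n$ and*
$$C_\eta\le\omega^2\le V_k\exp\Big[-\eta-C_\eta\frac{k+\log p}n\Big].$$
*Then there exist an $n\times p$ design $\mathbf X$ and a probability measure $\mu$ on $\mathbf B[k,p]$ such that*
$$\mathrm{TV}\Big(\int\mathcal N(\mathbf X\beta,I_n)\,d\mu(\beta),\ \mathcal N(0,\omega^2I_n)\Big)\le\eta.$$

A counting argument suggests this range. The values of the $k$ coefficients can reproduce $k$ coordinates of a Gaussian vector. The choice of the support then offers about $(p/k)^{k/(n-k)}$ levels for each remaining coordinate.

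The difficulty is that rounding coordinates separately leaves a small periodic trace in each of them, and the $n-k$ traces together can be detected. We erase them by a random shift along a low-dimensional subtorus. This shift itself has a sparse representation.

Several ingredients come from coding theory:

- the convolution identity for discrete Gaussian measures [14];
- random shifts of a lattice [4];
- truncation to typical noise [11];
- first-moment bounds for sparse parity checks [8];
- variable-to-fixed length parsing [15], and the standard grouping of binary digits into look-up tables.

### 2.3. Estimation of the variance

Consider the minimax risk
$$\mathbf M[k,n,p]=\sup_{\mathbf X}\inf_{\widehat\sigma}\sup_{\beta_0\in\mathbf B[k,p],\ \sigma>0}\mathbb E\left|\frac{\widehat\sigma^2}{\sigma^2}-\frac{\sigma^2}{\widehat\sigma^2}\right|.$$
A lower bound with an unspecified exponent is given in [10, Prop. 2.3] for $k\le p^{1/3}$.

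**Proposition 2.3.** *If $n\le p\le e^n$, $1\le k\le n/2$ and $k\log(p/k)\ge Cn$, then*
$$c\,(p/k)^{k/(n-k)}\le\mathbf M[k,n,p]\le C\,(p/k)^{k/(n-k)}.$$
*In the regime of Proposition 2.1(2), $\mathbf M[k,n,p]=(1+o(1))(p/k)^{k/(n-k)}$.*

## 3. A generic scheme for collections of any complexity

In this section $Y=f+\varepsilon$, with $f\in\mathbb R^n$ arbitrary. Let $\mathbb S$ be a finite family of linear subspaces with dimensions $D_S\le n/2$, and let the weights satisfy $\sum_{S\in\mathbb S}e^{-\Delta(S)}\le1$. As for LinSelect, we work with a non-empty subfamily $\widehat{\mathbb S}$ that may depend on $Y$ in any way.

### 3.1. The procedure

Define
$$u(S)=\exp\Big[\frac{2(\Delta(S)+D_S)}{n-D_S}\Big]-1,\qquad w(S)=\exp\Big[\frac{2\Delta(S)+2\sqrt n+(D_S+1)\log\frac{en}{D_S+1}}{n-D_S-1}\Big].$$
Set $\mathrm{pen}(S)=40e^5\,u(S)\|Y-\Pi_SY\|^2$. The numerical factor is not optimized.

**Aggregation.** For a probability vector $\theta$ on $\widehat{\mathbb S}$, put $f_\theta=\sum_S\theta_S\Pi_SY$. Let $\widehat\theta$ minimize
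$$\mathrm{Crit}(\theta)=\frac12\|Y-f_\theta\|^2+\sum_S\theta_S\Big[\frac12\|Y-\Pi_SY\|^2+\mathrm{pen}(S)\Big].$$

**Clipping.** Let $\widetilde f$ be the projection of $f_{\widehat\theta}$ onto the closed ball with center $Y$ and radius
$$\rho=\min_{S\in\widehat{\mathbb S}}\sqrt{w(S)}\,\|Y-\Pi_SY\|.$$

The first step is the $Q$-aggregation of [5], applied to data-driven supports as in [3], with a residual-based penalty in the spirit of [1]. It is a convex quadratic program in $|\widehat{\mathbb S}|$ variables. The second step gives the exact constant for complex models.

### 3.2. A general risk bound

Write $b(S)=\|f-\Pi_Sf\|^2$.

**Proposition 3.1.** *There is a random variable $\xi\ge0$, with $\mathbb E\xi\le C$ and $\mathbb P(\xi>x)\le3e^{-x}+e^{-\sqrt n}$ for all $x>0$, such that*
$$\|\widetilde f-f\|^2\le\min_{S\in\widehat{\mathbb S}}\Big\{(1+Cu(S))\,b(S)+Cu(S)\|\varepsilon\|^2\Big\}+C\sigma^2\xi. \tag{3.1}$$
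*If $\widehat{\mathbb S}=\mathbb S$, then also*
$$\mathbb E\|\widetilde f-f\|^2\le\min_{S\in\mathbb S}\big(1+\sqrt{w(S)}\big)^2\big(b(S)+n\sigma^2\big). \tag{3.2}$$

Let us compare this with [10, Prop. C.1]. Every estimator $\widehat f_\lambda$ satisfies
$$b(S)^{1/2}\le\|\widehat f_\lambda-f\|+\|\widehat f_\lambda-\Pi_S\widehat f_\lambda\|.$$
When $\Delta(S)\le2n/3$, we have $u(S)\le C(\Delta(S)+D_S)/n$. So (3.1) gives a bound of the LinSelect form for the aggregate $\widetilde f$, with leading constant $1+C(\Delta(S)+D_S)/n$. It also remains valid for arbitrarily large $\Delta(S)$.

For complete variable selection in the regime of Proposition 2.1(2), the factor in (3.2) is at most $(1+o(1))V_k$ for supports of size $k$. It cannot be lowered on either term. Write $S_J$ for the span of the columns of $\mathbf X$ indexed by $J$.

**Proposition 3.2.** *In the regime of Proposition 2.1(2), there are designs with the following property. Suppose that $\widehat f$ does not use $\sigma$, has risk $o(n)\sigma^2$ at $f=0$ uniformly in $\sigma$, and satisfies*
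$$\mathbb E\|\widehat f-f\|^2\le L_1\min_{|J|=k}b(S_J)+L_2\,n\sigma^2$$
*for all $f$ and $\sigma$, with $L_1,L_2\in[0,\infty)$. Then $L_1\wedge L_2\ge(1-o(1))V_k$.*

## 4. Limitations

When $k$ is proportional to $n$, or when $V_k$ is bounded, we determine the price only up to a constant factor. For $p>e^n$, Propositions 2.2 and 3.1 still hold but need not match within a constant.

The lower bounds concern worst-case designs, as in [10]. The estimator of Proposition 2.1(3) uses all supports, so it is a theoretical benchmark. Only its restriction to a small family $\widehat{\mathbb S}$ is computationally feasible.

## Appendix A. Proof of Proposition 2.2

Write $\ell=\log(p/k)$ and fix $\eta\in(0,1/10]$. We prove that the total variation distance can be made at most $3\eta$ whenever
$$C_\eta\le\log\omega\le\frac{k\ell}{n-k}-10\eta-C_\eta\frac{k+\ell}n, \tag{A.1}$$
with $C_\eta$ large enough. Replacing $\eta$ by $\eta/20$ then gives the proposition. Below, $\zeta$ denotes a standard Gaussian vector independent of everything else.

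### A.1. Three technical lemmas

The proofs are given in Section A.3.

**Lemma A.1.** *There exist $\alpha>0$ and integers $r,N_0$, depending only on $\eta$, such that $\kappa:=-\log(\alpha\sqrt{2\pi e})\ge1$ and the following is true. Let $N\ge N_0$, $M\ge3$ and $s$ be integers with $s\log(M/2)\ge N(\kappa+\eta)$. Then there is an $N\times s$ matrix $G$ with non-negative integer entries such that:*

- *every row has at most $r$ non-zero entries and has sum at most $rM$;*
- *for $a$ uniform on $[0,1)^s$, the density $q$ of $Ga+\alpha\zeta$ on the torus $(\mathbb R/\mathbb Z)^N$ satisfies $\|q-1\|_{L^1}\le\eta$.*

**Lemma A.2.** *There is a constant $A_\eta\ge1$ with the following property. Let $T\in[1/\eta,3/\eta]$, $L>A_\eta$ and $N\ge1$. There is a set $\mathcal C\subset\mathbb Z^N$ with at most $NLe^L$ elements such that every $t\in\mathbb Z^N$ with $\|t\|\le T\sqrt N$ is a sum of at most*
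$$1+\frac{N[\log(T\sqrt{2\pi e})+4\eta]}{L-A_\eta}$$
*elements of $\mathcal C$.*

**Lemma A.3.** *Let $\mathcal C_0,\dots,\mathcal C_m$ be finite subsets of $\mathbb R^n$, and let $d_1,\dots,d_m\in\mathbb R^n$. Consider a random vector*
$$\theta=c_0+\sum_{l=1}^m(c_l+a_ld_l),$$
*where $c_l\in\mathcal C_l$ and $a_l\in\mathbb R$ for $l\ge1$, and $c_0$ is a sum of at most $s_0$ elements of $\mathcal C_0$. Assume that $m+s_0+1\le k$ and $1+\sum_{l=0}^m|\mathcal C_l|\le p$. Then there are an $n\times p$ design and a random $\beta\in\mathbf B[k,p]$ such that the laws of $\theta+\zeta$ and $\mathbf X\beta+\zeta$ are within $\eta$ in total variation.*

### A.2. Construction of the design and the prior

**Step 1: sharing the $k$ coefficients.** By (A.1), both $k$ and $\delta:=k\ell/n$ are at least $C_\eta/2$. Moreover $\ell\ge2\delta$ and
$$\log(p/n)\ge\ell-n/k=\ell(1-1/\delta).$$
Set $M=\lfloor p/(8rn)\rfloor$, and define $L$ by $Le^L=p/(4n)$. For $C_\eta$ large, the ratios $\log(M/2)/\ell$ and $(L-A_\eta)/\ell$ are as close to one as we wish.

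Choose the integer $b\ge0$ such that $\alpha\omega2^{-b}\in[1/\eta,2/\eta)$. Put $T=e^{3\eta}\alpha\omega2^{-b}\in[1/\eta,3/\eta]$, and
$$s_1=\Big\lceil\frac{n(\kappa+2\eta)}\ell\Big\rceil,\qquad s_0=1+\Big\lfloor\frac{n[\log(T\sqrt{2\pi e})+5\eta]}\ell\Big\rfloor.$$
For every $N\in[n/2,n]$, Lemma A.1 applies with $s=s_1$, and Lemma A.2 uses at most $s_0$ summands.

Let $\bar s=s_0+s_1+1$, $s_2=k-\bar s$ and $N=n-s_2$. Then $\bar s\le3+n\gamma/\ell$, where
$$\gamma=\log(T/\alpha)+7\eta=\log\omega-b\log2+10\eta.$$
The number $\gamma$ is positive and bounded in terms of $\eta$ only. From (A.1) and $b\log 2\le\log\omega\le2k\ell/n$, we get
$$(n-k)b\log2\le k\ell-(n-k)\gamma-C_\eta(k+\ell)/2,$$
$$\bar s\,b\log2\le3\ell+2k\gamma,\qquad \bar s\ell\le3\ell+n\gamma.$$
Adding these three inequalities gives, for $C_\eta$ large,
$$Nb\log2+\bar s\ell+3k\le k\ell+3k(\gamma+1)+6\ell-C_\eta(k+\ell)/2\le k\ell.$$
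Hence $Nb\log2\le s_2(\ell-3)$. In particular $s_2\ge0$, $N\in[n/2,n]$, and
$$Nb\le s_2\lfloor\log_2(p/(4k))\rfloor. \tag{A.2}$$

**Step 2: a prior on $\mathbb R^N$.** Let $G$ be given by Lemma A.1, with columns $G_1,\dots,G_{s_1}$. Taking integer parts coordinatewise, set
$$U(a)=\sum_{l=1}^{s_1}\big(a_lG_l-\lfloor a_lG_l\rfloor\big),\qquad a\in[0,1)^{s_1}.$$
Then $U(a)\in[0,r]^N$, and $U(a)\equiv Ga$ modulo $\mathbb Z^N$.

Put $v=\omega^2-1$, $R=v/\omega^2$ and $h=\sqrt R/\alpha$. Let $\varphi_v$ denote the density of $\mathcal N(0,vI_N)$. For $x\in[0,1)^N$, define a measure on $\mathbb R^N$ by
$$\pi_x(B)=h^N\int_{[0,1)^{s_1}}\sum_{z\in\mathbb Z^N}(\mathbf 1_B\varphi_v)\big(h(x+U(a)+z)\big)\,da.$$
Since $\varphi_v(\theta)\varphi_1(y-\theta)=\varphi_{\omega^2}(y)\varphi_R(Ry-\theta)$ and $R/h^2=\alpha^2$, we have
$$(\pi_x*\varphi_1)(y)=\varphi_{\omega^2}(y)\,q(Ry/h-x).$$
We also have $\int\pi_x\,dx=\mathcal N(0,vI_N)$. Let $B_0$ be the centered ball of radius $e^\eta\sqrt{vN}$. By Fubini's theorem, and because $N$ is large,
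$$\int_{[0,1)^N}\Big[\|\pi_x*\varphi_1-\varphi_{\omega^2}\|_{L^1}+\pi_x(B_0^c)\Big]dx=\|q-1\|_{L^1}+\mathbb P(\chi^2_N>e^{2\eta}N)\le2\eta.$$

Fix an $x$ for which the integrand is at most $2\eta$. The restriction $\pi'$ of $\pi_x$ to $B_0$ satisfies $\|\pi'*\varphi_1-\varphi_{\omega^2}\|_{L^1}\le2\eta$, so its mass is within $2\eta$ of one. Its normalization $\pi$ therefore satisfies $\|\pi*\varphi_1-\varphi_{\omega^2}\|_{L^1}\le4\eta$.

Draw $\theta'\sim\pi$ and, independently, $\theta''\sim\mathcal N(0,vI_{s_2})$. Put $\theta=(\theta',\theta'')\in\mathbb R^n$. The law of $\theta+\zeta$ is within $2\eta$ of $\mathcal N(0,\omega^2I_n)$ in total variation.

**Step 3: a sparse representation of $\theta$.** By construction, $\theta'=h(x+U(a)+z)$ for a random pair $(a,z)$. Since $\sqrt v/h=\alpha\omega$ and $\omega$ is large,
$$\|z\|\le\sqrt N(e^\eta\alpha\omega+r+1)\le e^{2\eta}\alpha\omega\sqrt N.$$
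Write $z=2^bt+z'$ with $t\in\mathbb Z^N$ and $z'\in\{0,\dots,2^b-1\}^N$. Then
$$\|t\|\le\sqrt N(e^{2\eta}\alpha\omega2^{-b}+1)\le T\sqrt N.$$
We view $\mathbb R^N$ as the first $N$ coordinates of $\mathbb R^n$ and split $\theta$ into three parts.

- **The vector $h2^bt$.** By Lemma A.2, it is a sum of at most $s_0$ elements of a fixed set $\mathcal C_0$ of size at most $p/4$.

- **The vector $h(x+U(a))$.** It is a sum of $s_1$ terms $c_l+a_ld_l$, with $d_l=hG_l$ and $c_l=-h\lfloor a_lG_l\rfloor$, the fixed shift $hx$ being added to $c_1$. As $a_l$ runs over $[0,1)$, the vector $c_l$ takes at most $1+\sum_iG_{il}$ values. These sets of values have total size at most $s_1+rMN\le p/4$.

- **The vector $(hz',\theta'')$.** By (A.2), the $Nb$ binary digits of $z'$ can be split into $s_2$ fixed groups of at most $\log_2(p/(4k))$ digits. Each group contributes to $hz'$ a vector with at most $p/(4k)$ possible values. We pair the $l$-th group with the direction $e_{N+l}$ and the amplitude $\theta''_l$. This gives $s_2$ further terms of the form $c_l+a_ld_l$, whose sets have total size at most $p/4$.

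We have $s_0+s_1+s_2+1=k$ and $1+3p/4\le p$. Lemma A.3 completes the proof. ∎

### A.3. Proofs of the technical lemmas

**Proof of Lemma A.1.**

*Truncation of the noise.* Write $\alpha^2=\alpha_1^2+\alpha_2^2$ with $\alpha_1=e^{-\eta/4}\alpha$. Let $g$ be the density of $W=\alpha_1\zeta_1$ modulo one. Then $\mathbb E\log g(W)$ equals $\kappa+\eta/4$ plus the conditional entropy of the integer nearest to $W$, given $W$ modulo one. This conditional entropy is at most the entropy of that integer, which tends to zero with $\alpha$. We fix $\alpha$ so small that $\kappa\ge1$ and $\mathbb E\log g(W)\le\kappa+\eta/2$.

Restrict $g^{\otimes N}$ to the set where it is at most $e^{N(\kappa+3\eta/4)}$, and convolve the result on the torus with the law of $\alpha_2\zeta$. Call this function $F$. By the law of large numbers, its mass $\widehat F(0)$ tends to one as $N\to\infty$. Its Fourier coefficients satisfy
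$$\sum_{\nu\in\mathbb Z^N}|\widehat F(\nu)|^2\le e^{N(\kappa+3\eta/4)},\qquad|\widehat F(\nu)|\le e^{-2\pi^2\alpha_2^2\|\nu\|^2}, \tag{A.3}$$
where the first bound follows from Parseval's identity.

The law of $Ga$ on the torus has Fourier coefficients $\mathbf 1\{G^T\nu=0\}$. Since the $L^1$ norm on the torus is at most the $L^2$ norm,
$$\|q-1\|_{L^1}\le2\big(1-\widehat F(0)\big)+\Sigma(G)^{1/2},\qquad\Sigma(G)=\sum_{\nu\ne0,\ G^T\nu=0}|\widehat F(\nu)|^2.$$
It suffices to find a random $G$ with $\mathbb E\Sigma(G)\to0$ as $N\to\infty$, uniformly in $(s,M)$.

*A random matrix.* Each row $i$ throws $r$ balls independently and uniformly into $s$ boxes. Each ball carries an independent mark, uniform on $\{1,\dots,M\}$. Let $G_{il}$ be the sum of the marks of the balls from row $i$ in box $l$. The conditions on the rows of $G$ then hold.

Fix $\nu$ with $j\ge1$ non-zero coordinates, and consider the $rj$ balls of the corresponding rows. Given their positions, the coordinates of $G^T\nu$ are independent. The coordinate of an occupied box vanishes with probability at most $1/M$, and it never vanishes if the box holds a single ball. Summing over the possible sets of occupied boxes gives
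$$\mathbb P(G^T\nu=0)\le\sum_{1\le m\le s\wedge(rj/2)}\binom sm\Big(\frac ms\Big)^{rj}M^{-m}. \tag{A.4}$$
Put $H=s\log M$. Then $H\ge N$ and $M^{-m}=e^{-Hm/s}$.

*Large supports: $rj\ge H$.* As $xe^{-x}\le e^{-1}$, we have $(m/s)^{rj}M^{-m}\le e^{-H}$. So (A.4) is at most $(2/M)^s\le e^{-N(\kappa+\eta)}$. By the first bound in (A.3), these frequencies contribute at most $e^{-\eta N/4}$ to $\mathbb E\Sigma(G)$.

*Small supports: $rj<H$.* Take $r\ge8$ and put $y=rj/2\ge4j$. For $m\le s\wedge y$,
$$\binom sm\Big(\frac ms\Big)^y\le e^y,\qquad\Big(\frac ms\Big)^ye^{-Hm/s}\le\Big(\frac y{eH}\Big)^y.$$
So (A.4) is at most $y(y/H)^y$. We have $y/H\le\frac12\wedge\frac{rj}{2N}$ and $y\le2^{y/2}$. Therefore
$$\mathbb P(G^T\nu=0)\le2^{y/2}\Big(\frac{rj}{2N}\Big)^{2j}2^{2j-y}=\Big(\frac{rj}N\Big)^{2j}2^{-rj/4}.$$
Let $A=\sum_{i\in\mathbb Z\setminus\{0\}}e^{-4\pi^2\alpha_2^2i^2}$. By the second bound in (A.3), the sum of $|\widehat F(\nu)|^2$ over frequencies with $j$ non-zero coordinates is at most $(eAN/j)^j$. Choose $r$ such that $eAr^22^{-r/4}\le1/2$. The small supports then contribute at most
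$$\sum_{j=1}^N\Big(\frac j{2N}\Big)^j\le\frac1N\sum_{j\ge1}j2^{-j}=\frac2N.$$

Thus $\mathbb E\Sigma(G)\le e^{-\eta N/4}+2/N$. ∎

**Proof of Lemma A.2.** Let $B=\lceil9\eta^{-3}\log(2/\eta)\rceil$ and $Z=\sum_{j\in\mathbb Z}e^{-j^2/(2T^2)}$. Note that
$$e\le Z\le1+T\sqrt{2\pi}\le e^\eta T\sqrt{2\pi}.$$
We build $t$ from the zero vector, from left to right, with two kinds of instructions:

- "add $j$ to the current coordinate and move on", for $|j|\le B$, with weight $(1-\eta)e^{-j^2/(2T^2)}/Z$;
- "add $1$ and stay" and "add $-1$ and stay", each with weight $\eta/2$.

The weights sum to at most one. The cost of an instruction is minus the logarithm of its weight. Every cost lies in $[1,A_\eta]$ for some constant $A_\eta$.

Coordinate $i$ needs $(|t_i|-B)_+\le t_i^2/B$ instructions of the second kind, followed by one of the first kind. The total cost of $t$ is therefore at most
$$N\Big[\log Z+2\eta+\frac12+\frac{T^2}B\log\frac2\eta\Big]\le N\big[\log(T\sqrt{2\pi e})+4\eta\big].$$

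Cut this list greedily into consecutive words of cost at most $L$. Every word except the last costs more than $L-A_\eta$, which gives the stated number of summands.

The vector added by a word is determined by the word and its starting coordinate. A word of cost at most $L$ has length at most $L$. There are at most $e^L$ such words of each length, because their weights are at least $e^{-L}$ and sum to at most one. Hence at most $NLe^L$ vectors occur. ∎

**Proof of Lemma A.3.** For $K>0$, take the following columns, padded with zero columns if necessary:

- the elements of $\mathcal C_0$;
- the vectors $c+Kd_l$, for $c\in\mathcal C_l$ and $1\le l\le m$;
- the vector $d=\sum_ld_l$.

The vector
$$c_0+\sum_{l=1}^m\Big(1+\frac{a_l}K\Big)(c_l+Kd_l)-Kd=\theta+\frac1K\sum_{l=1}^ma_lc_l$$
is a combination of at most $k$ columns. The total variation distance in question is at most $\mathbb E[1\wedge K^{-1}\|\sum_la_lc_l\|]$, which tends to zero as $K\to\infty$. ∎

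## Appendix B. Proof of Proposition 3.1

### B.1. The penalty dominates the noise

Put $t(S)=\Delta(S)+D_S$ and
$$\xi_1=\frac1{10\sigma^2}\max_{S,S'\in\mathbb S}\big(2\|\Pi_{S+S'}\varepsilon\|^2-\mathrm{pen}(S)-\mathrm{pen}(S')\big)_+.$$
We use three facts:

- $\mathbb P(\chi^2_d>2d+3x)\le e^{-x}$, by [12, Lemma 1];
- $\mathbb P(\chi^2_d\le dz)\le(ez)^{d/2}$, by the Chernoff bound;
- a non-central $\chi^2$ variable stochastically dominates the central one.

By union bounds, with probability at least $1-3e^{-x}$, we have for all $S,S'\in\mathbb S$
$$\|\Pi_{S+S'}\varepsilon\|^2\le3\sigma^2\big(t(S)+t(S')+x\big),\qquad\|\varepsilon\|^2\le\sigma^2(2n+3x), \tag{B.1}$$
$$\|Y-\Pi_SY\|^2\ge\sigma^2(n-D_S)\exp\Big[-1-\frac{2(\Delta(S)+x)}{n-D_S}\Big]. \tag{B.2}$$

If $x>n$, the second bound in (B.1) gives $\xi_1\le x$. If $x\le n$, then (B.2) and the inequality $1-e^{-z}\ge(z\wedge1)/2$ give
$$\mathrm{pen}(S)\ge40\sigma^2(n-D_S)\big(1-e^{-2t(S)/(n-D_S)}\big)\ge10\sigma^2\big(t(S)\wedge n\big).$$
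We then use the first bound in (B.1) when $t(S)\vee t(S')\le n$, and the second bound otherwise. This again gives $\xi_1\le x$. Hence $\mathbb P(\xi_1>x)\le3e^{-x}$ for all $x>0$.

### B.2. The aggregation step

This is the argument of [3, 5]. Fix $S\in\widehat{\mathbb S}$ and write $f_S=\Pi_SY$. The criterion is $\frac12\|Y-f_\theta\|^2$ plus a linear function of $\theta$. Optimality of $\widehat\theta$ therefore gives
$$\mathrm{Crit}(\widehat\theta)+\tfrac12\|f_{\widehat\theta}-f_S\|^2\le\|Y-f_S\|^2+\mathrm{pen}(S).$$
The difference $\sum_{S'}\widehat\theta_{S'}\|z-f_{S'}\|^2-\|z-f_{\widehat\theta}\|^2$ does not depend on $z$. Using this at $z=Y$ and $z=f_S$, and expanding $Y=f+\varepsilon$, we obtain
$$\|f_{\widehat\theta}-f\|^2\le\|f_S-f\|^2+\mathrm{pen}(S)+\sum_{S'}\widehat\theta_{S'}\Big[2\langle\varepsilon,f_{S'}-f_S\rangle-\tfrac12\|f_{S'}-f_S\|^2-\mathrm{pen}(S')\Big].$$
Since $f_{S'}-f_S\in S+S'$, each bracket is at most
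$$2\|\Pi_{S+S'}\varepsilon\|^2-\mathrm{pen}(S')\le\mathrm{pen}(S)+10\sigma^2\xi_1.$$
Moreover $\|f_S-f\|^2=b(S)+\|\Pi_S\varepsilon\|^2\le b(S)+\mathrm{pen}(S)+5\sigma^2\xi_1$. It follows that
$$\|f_{\widehat\theta}-f\|^2\le b(S)+3\,\mathrm{pen}(S)+15\sigma^2\xi_1, \tag{B.3}$$
and we have $\mathrm{pen}(S)\le Cu(S)\big(b(S)+\|\varepsilon\|^2\big)$.

### B.3. The clipping step

For each $S$, fix a space $\overline S$ of dimension $d=D_S+1$ that contains $S$ and $f$. Put $Z_S=\|\varepsilon\|^2/\|\varepsilon-\Pi_{\overline S}\varepsilon\|^2$. The family $(Z_S)$ is independent of $\|\varepsilon\|$, and $\|Y-\Pi_SY\|^2\ge\|\varepsilon\|^2/Z_S$.

By [6, Lemma 2.2], for $0<\gamma<1$,
$$\mathbb P\Big(Z_S^{-1}\le\gamma\,\frac{n-d}n\Big)\le\gamma^{(n-d)/2}\Big(1+\frac{(1-\gamma)(n-d)}d\Big)^{d/2}.$$
Since $(n/(n-d))^{n-d}\le e^d$, this implies
$$\mathbb P(Z_S\ge z)\le z^{-(n-d)/2}(en/d)^{d/2}\qquad\text{for all }z>0, \tag{B.4}$$
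the bound being trivial for $z\le n/(n-d)$. Hence the event $\mathcal B=\{Z_S>w(S)\text{ for some }S\in\mathbb S\}$ has probability at most $e^{-\sqrt n}$.

If $\rho\ge\|\varepsilon\|$, the ball contains $f$, so $\|\widetilde f-f\|\le\|f_{\widehat\theta}-f\|$. Otherwise $\mathcal B$ holds and $\|\widetilde f-f\|\le2\|\varepsilon\|$. Together with (B.3), this proves (3.1) with $\xi=\xi_1+\sigma^{-2}\|\varepsilon\|^2\mathbf 1_{\mathcal B}$. By independence, $\mathbb E\xi\le3+ne^{-\sqrt n}\le C$.

Finally, for every $S\in\widehat{\mathbb S}$,
$$\|\widetilde f-f\|\le\sqrt{w(S)}\,\|Y-\Pi_SY\|+\|\varepsilon\|.$$
Since $\mathbb E\|Y-\Pi_SY\|^2\le b(S)+n\sigma^2$ for fixed $S$, Minkowski's inequality gives (3.2). ∎

## Appendix C. Proofs of Propositions 2.1, 2.3 and 3.2

### C.1. Upper bounds

Take $\widehat{\mathbb S}=\mathbb S=(S_J)_{|J|\le n/2}$ with $\Delta(S_J)=\log\binom p{|J|}+(|J|+1)\log2$. Then $u(S_\emptyset)\le C/n$.

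For $|J|=k\ge1$, we use $\binom pk\le(ep/k)^k$, $\log p\le n$ and $V_k-1\ge2k\log(2)/n$. These give
$$u(S_J)\le V_ke^{Ck/n}-1\le C(V_k-1),\qquad w(S_J)\le\overline w:=V_ke^{C\epsilon_k}.$$

**Prediction.** Let $\mathbf X\widetilde\beta$ be the projection of $\widetilde f$ onto the range of $\mathbf X$, which can only reduce the loss. Apply Proposition 3.1 to a space $S_J$ containing $\mathbf X\beta_0$. This proves Proposition 2.1(3), and hence the upper bound in (1).

For (2), consider the projection of $\tau'Y+(1-\tau')\widetilde f$ onto the range of $\mathbf X$, with $\tau'=\tau-C/\sqrt n$. By Minkowski's inequality, its risk at zero is at most $\tau^2n\sigma^2$. Its risk on $\mathbf B[k,p]$ is at most
$$n\sigma^2\big[1+(1-\tau')(1+\sqrt{\overline w})\big]^2=(1+o(1))(1-\tau)^2nV_k\sigma^2.$$

**Variance.** Take
$$\widehat\sigma^2=\frac{\sqrt{V_k}}n\min_{|J|=k}\|Y-\Pi_{S_J}Y\|^2.$$
Let $Q=\|\varepsilon\|^2/(n\sigma^2)$ and $Z=\max_{|J|=k}Z_{S_J}$, which are independent. For $\beta_0\in\mathbf B[k,p]$,
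$$\sqrt{V_k}\,Q/Z\le\widehat\sigma^2/\sigma^2\le\sqrt{V_k}\,Q.$$
As $|x-x^{-1}|\le x\vee x^{-1}$, the loss is at most $(Q\vee Q^{-1})(Z\vee\overline w)/\sqrt{V_k}$.

By (B.4), $\mathbb P(Z>x\overline w)\le x^{-(n-k-1)/2}$ for $x\ge1$. So $\mathbb E[Z\vee\overline w]\le(1+C/n)\overline w$. Also $\mathbb E[Q\vee Q^{-1}]\le1+C/\sqrt n$. The risk is thus at most $e^{C\epsilon_k}\sqrt{V_k}$, which gives both upper bounds in Proposition 2.3.

### C.2. Lower bounds

**Lemma C.1.** *Let $f$ be random, and suppose that the law of $Y=f+\zeta$ is within $\eta$ of $P=\mathcal N(0,\omega^2I_n)$ in total variation. If $\mathbb E_P\|\widehat f\|^2\le\tau^2n\omega^2$, then*
$$\mathbb E\|\widehat f(Y)-f\|^2\ge n\Big[\omega\big(1-\tau-\eta-\sqrt{2/n}\big)-1\Big]_+^2.$$

*Proof.* Put $\psi(y)=1\wedge\big(\|\widehat f(y)-y\|/(\omega\sqrt n)\big)$. By the triangle inequality,
$$\mathbb E_P\psi\ge\mathbb E\big[1\wedge\sqrt{\chi_n^2/n}\big]-\tau\ge1-\sqrt{2/n}-\tau.$$
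Since $0\le\psi\le1$, we have $\mathbb E\psi(Y)\ge\mathbb E_P\psi-\eta$. Finally, $\mathbb E\|\widehat f(Y)-f\|\ge\omega\sqrt n\,\mathbb E\psi(Y)-\sqrt n$, and Jensen's inequality concludes. ∎

The distribution $P$ is the law of the data when $\beta_0=0$ and $\sigma=\omega$. So the lemma applies to every estimator allowed in the definition of $\mathbf A_\tau$.

**Proposition 2.1(1).** Take $\eta=(1-\tau)/4$, and let $\omega^2$ be the right endpoint of the range in Proposition 2.2. Since $k+\log p\le2n$, we have $\omega^2\ge c_\tau V_k$. If $V_k\ge C_\tau$, Proposition 2.2 applies, and Lemma C.1 gives $\mathbf A_\tau\ge c_\tau nV_k$.

If $V_k<C_\tau$, then $n(V_k-1)\le C'_\tau[k\log(p/k)\wedge n]$. We conclude with [10, Prop. 2.1]. It states that, for $k\le n/2$, the supremum over designs of the minimax risk on $\mathbf B[k,p]$ is at least $c[k\log(p/k)\wedge n]\sigma^2$, even when $\sigma$ is known.

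**Proposition 2.1(2).** In this regime $V_k\to\infty$. We let $\eta\to0$ slowly enough that Proposition 2.2 applies with $\omega^2=(1-o(1))V_k$. Lemma C.1 then gives $\mathbf A_\tau\ge(1-o(1))(1-\tau)^2nV_k$.

**Proposition 3.2.** Keep the same design and prior. For $a\ge0$, take $\sigma=1$ and $f=\sqrt{1+a}\,\mathbf X\beta+\sqrt a\,\zeta'$, where $\zeta'$ is an independent standard Gaussian vector. The law of $Y$ is within $\eta$ of $\mathcal N(0,(1+a)\omega^2I_n)$, and $\mathbb E\min_{|J|=k}b(S_J)\le an$. Lemma C.1 yields
$$L_1a+L_2\ge(1+a)(1-o(1))V_k,$$
uniformly in $a$. It remains to take $a=0$, and then $a\to\infty$.

**Proposition 2.3.** Let $\Lambda(x)=|x-x^{-1}|=2\sinh|\log x|$. Since $\sinh$ is increasing and convex on $[0,\infty)$,
$$\Lambda(s)+\Lambda(s/\omega^2)\ge2\Lambda(\omega)\qquad\text{for all }s>0.$$
The two distributions in Proposition 2.2 have noise variances $1$ and $\omega^2$, and their common part has mass at least $1-\eta$. Integrating the inequality against this common part gives
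$$\mathbf M[k,n,p]\ge(1-\eta)(\omega-\omega^{-1}).$$
Taking $\eta=1/2$ proves the non-asymptotic lower bound. Letting $\eta\to0$ slowly proves the asymptotic one. ∎
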